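# What One Task Forces an Agent to Know: A Good Regulator Theorem for Partially Observed Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Must an agent that is good at only *one* task keep track of the whole state of its world? Existing selection theorems obtain beliefs and world models from competence on many goals, designed so that the agent's choices reveal its predictions. We show that one ordinary control task suffices when observations carry continuous noise. We consider finite-state POMDPs under two explicit nondegeneracy conditions, which allow a sensor as poor as one Gaussian reading per step. For every reward and discount factor, either an open-loop plan is optimal at some belief, or the optimal value function is strongly convex. In the second case, the memory of any agent with average regret $\bar\delta$ determines the *entire* Bayesian belief with mean squared error $O(\bar\delta)$, and its update tracks Bayes' rule. This rate is optimal. An optimal agent that filters with a nondegenerate internal model must have the right number of hidden states and, given the sensor, the right transition probabilities for the actions it keeps using. Agents with unrelated rewards also converge on a common representation.

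## 1 Introduction

How much of its world must an agent represent in order to do one thing well?

The posterior over hidden states is sufficient for optimal control (Åström, 1965). The Good Regulator Theorem is often read as a converse, saying that success at a single regulation task requires a model of the system (Conant and Ashby, 1970). Its formal conclusion is much weaker, since a constant policy can satisfy it.

Modern selection theorems prove real converses by enlarging the task. Richens et al. (2025) use a family of multi-step goals. Under partial observability, Nayebi (2026) recovers the predictive state from bets on many tests at many thresholds. He shows that fair bets alone can fail to identify it, and concludes that what an agent must represent is relative to its task family. This leaves open the original question about a single task. It also suggests a negative answer: a choice between two actions seems to test just one bit of the belief.

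**Our contribution.** We prove a positive answer for an explicit class of environments and for *every* task in them that requires feedback.

| Competence on one task | Structure forced |
|---|---|
| Average regret $\bar\delta$ | Full belief and Bayes update, to error $O(\sqrt{\bar\delta})$ (Thms. 1–2) |
| Optimality using an internal model | Correct hidden dynamics (Thm. 3, Cor. 1) |
| Two agents with different rewards | A common representation (Cor. 2) |
| Regret $\delta$ with finite memory | $\Theta(\delta^{-(n-1)/2})$ memory states for $n$ hidden states (Cor. 3) |

The reason is that present memory must support all later decisions. Sensor noise sometimes carries the belief close to a decision boundary, where small errors are costly. On the way there, filtering turns the error in a random direction, so no direction of error stays harmless. The task therefore acts as a proper scoring rule for the whole belief.

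We go beyond Nayebi (2026) in three ways. **(i)** The diagnostic family is replaced by one arbitrary reward. **(ii)** The agent's decisions change the state and have delayed consequences. **(iii)** We prove that the task separates beliefs, rather than assume that separating tests are available. The resulting principle is:

> In a noisy world without special structure, an agent that must keep watching must track everything.

## 2 Related Work

Richens et al. (2025) recover transition probabilities from goal-conditioned policies. Cifuentes (2026) extends this to partial observability with goals about hidden states, and Goyal and Yadav (2027) recover observable predictions from goals about observations. All three use families of goals. Letcher et al. (2026) can use few goals, but read numerical $Q$-values. In a finite, fully observed environment, one deterministic optimal policy carries only finitely many bits about the dynamics (Harwood et al., 2026). Theorem 3 shows that partial observability removes this obstacle.

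For a single task, approximate information states give conditions *sufficient* for low regret (Subramanian et al., 2022). Li et al. (2026) characterize the memory needed to imitate a given expert exactly, through its responses to future observations. We determine what such memory contains for an optimal controller, and the answer is stable under regret.

Beliefs have been decoded from networks trained only on reward (Lambrechts et al., 2022; Vardakostas et al., 2026). The latter study also finds compression in lumpable and factored environments with discrete observations, which lie outside our hypotheses. Inverse filtering identifies a model from observed posteriors (Mattila et al., 2020), whereas Corollary 1 uses only actions.

We borrow several tools. The correspondence between convex functions and scoring rules is classical (Savage, 1971), and De Lara and Gossner (2020) relate curvature to the value of information in static decisions. Lemma 2 adapts Lie-algebraic accessibility arguments (Jurdjevic and Kupka, 1981; Jakubczyk and Sontag, 1990). Theorem 3 follows the idea behind uniqueness of minimal realizations (Sussmann, 1977). The upper bound in Corollary 3 uses the approximation idea of Dudley (1974).

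## 3 Notation and Constants

**POMDP.** An environment $E$ has $n\ge2$ hidden states, a finite action set $\mathcal A$, and readings in an open convex set $\mathcal Y\subseteq\mathbb R^k$. Beliefs are column vectors in the simplex $\Delta$, and the prior is $\mu_0$. Action $a$ has a column-stochastic transition matrix $T_a$. The new state $x$ emits a reading with density $z_x(y)$. Put
$$D_y:=\operatorname{diag}(z_x(y)),\qquad B_{a,y}:=D_yT_a,\qquad F_{a,y}(b):=\frac{B_{a,y}b}{\|B_{a,y}b\|_1}.$$
For a history $h=(a_0,y_0,\dots,a_{t-1},y_{t-1})$, let $B_h:=B_{a_{t-1},y_{t-1}}\cdots B_{a_0,y_0}$. The belief $b_t=b(h)$ is $B_h\mu_0$, normalized. From an initial belief $b$, with the actions fixed, the readings have density $\|B_hb\|_1$. Unmarked norms are Euclidean.

**Definition 1 (Regular environment).** $E$ is *regular* if:

- **(R1)** Each $T_a$ is invertible and fully indecomposable. The latter means that from any nonempty proper set $U$ of states, more than $|U|$ states are reachable in one step.
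- **(R2)** The densities $z_x$ are positive and real-analytic. For some reading $y$ and direction $e$, the scores $s_x(y):=\partial_e\log z_x(y)$ have *distinct differences*: the $n(n-1)$ numbers $s_x-s_{x'}$, $x\ne x'$, are pairwise distinct.

Any invertible, irreducible transition matrix with positive diagonal satisfies (R1), so sparse dynamics are allowed. A scalar sensor $y=m_x+\text{Gaussian noise}$ satisfies (R2) whenever its means have distinct differences, hence for almost all means.

**Tasks and value.** A task consists of reward row vectors $r_a\in[0,1]^n$ and a discount $\gamma\in(0,1)$. For a history-dependent policy $\pi$, let the row vector $\alpha_\pi$ list its expected returns from each hidden state. The optimal value $V(v):=\sup_\pi\alpha_\pi v$ is convex and homogeneous of degree one on $\mathbb R^n_{\ge0}$. It satisfies
$$V(v)=\max_a\{r_av+\gamma W(T_av)\},\qquad W(p):=\int_{\mathcal Y}V(D_yp)\,dy.\tag{1}$$
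The value of one reading is $J(p):=W(p)-V(p)\ge0$.

**Need for feedback.** Let $V^{\rm ol}$ be the best value of an open-loop plan, that is, a fixed action sequence. A task is *closed-loop* if $V>V^{\rm ol}$ throughout $\Delta$.

Fix the constant $L:=4n$. Let $V^L$ be the best value among policies that ignore all readings after the first $L$, and define the *lasting value of feedback*
$$\Gamma(b):=V(b)-V^L(b).$$
These value functions are Lipschitz. Applying the Bellman operator $L$ times gives $\Gamma\ge\gamma^L\min_\Delta(V-V^{\rm ol})$. Thus $\Gamma$ is bounded away from zero for a closed-loop task.

**Remark 1 (A simple criterion).** With a scalar Gaussian sensor in a regular environment, a task is closed-loop unless some action is optimal at both point-mass beliefs on the states of lowest and highest mean. Indeed, (R1) makes the belief positive after $n-1$ steps. Extreme readings can then bring it arbitrarily close to either point mass. The next action of an optimal open-loop plan would have to be optimal at both.

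**Agents and regret.** An agent has a memory $m$ in an arbitrary measurable space. It draws its action from $m$, and its next memory from $(m,a,y)$. Both draws may be random. Let $\alpha(m)$ be the return vector of its behavior starting from $m$. Its regret at belief $b$ is
$$\delta(m,b):=V(b)-\alpha(m)b\ge0.$$
For any joint evaluation distribution of a history $h$ and a memory $M$, the average regret is $\bar\delta:=\mathbb E\,\delta(M,b(h))$.

Along the agent's own play we write $\delta_t:=\mathbb E\,\delta(M_t,b_t)$, so $\delta_0$ is its ordinary regret. Given the history and the memory, the hidden state has law $b_t$. Switching to optimal play at time $t$ therefore gains $\gamma^t\delta_t$, and so
$$\delta_t\le\gamma^{-t}\delta_0.\tag{2}$$

Constants may depend on the environment and task, but never on the agent.

## 4 Belief necessity from a single task

Throughout, $E$ is regular. For a convex function $f$ and an interior point $v$, write
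$$f''(v;u):=\liminf_{s\downarrow0}\frac{f(v+su)+f(v-su)-2f(v)}{s^2}\in[0,\infty].$$

We first show that a useful reading bends the value function.

**Lemma 1 (Useful readings create curvature).** *For Lebesgue-almost every $(p,u)\in\mathbb R^n_{>0}\times\mathbb R^n$ with $J(p)>0$, we have $W''(p;u)>0$.*

This leaves exceptional directions, along which an agent might hope to compress its belief. The next lemma shows that filtering carries every direction out of any such exceptional set.

**Lemma 2 (Filtering spreads every error).** *Fix an action sequence of length $t\ge L$.*

*(a) From every initial belief, the map from readings to $b_t$ is a submersion almost everywhere. In particular, $b_t$ has a density on $\Delta$.*

*(b) Let $\mathcal N_\varepsilon\subset\mathbb R^{2n}$ be Borel sets, invariant under positive scaling, that decrease to a null set as $\varepsilon\downarrow0$. Then*
$$\Pr\nolimits_b\big((B_hb,B_hu)\in\mathcal N_\varepsilon\big)\to0$$
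*uniformly over initial beliefs $b\in\Delta$ and unit vectors $u$ whose coordinates sum to zero.*

**Theorem 1 (Lasting feedback $\Rightarrow$ strong convexity).** *Fix any task. For every $g>0$ there is $c>0$ such that, for all $b,b'\in\Delta$ with $\Gamma(b)\ge g$,*
$$V(b)+V(b')-2V\Big(\frac{b+b'}2\Big)\ \ge\ c\,\|b-b'\|^2.\tag{3}$$
*In particular, either an open-loop plan is optimal at some belief, or $V$ is strongly convex on all of $\Delta$.*

The left side of (3) is the least total regret that a single policy can incur at the two beliefs. So unless the agent can stop observing after $4n$ steps at no cost, confusing $b$ with *any* other belief has a quadratic price.

**Decoder.** Define $\hat b(m)$ as the lexicographically first minimizer of $\delta(m,\cdot)$ on $\Delta$. It is the belief for which the behavior starting from $m$ is closest to optimal.

**Theorem 2 (Belief necessity).** *With $g,c$ as in Theorem 1, every agent satisfies*
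$$\|\hat b(m)-b\|^2\le\frac2c\,\delta(m,b)\qquad\text{for all $m$ and all $b$ with }\Gamma(b)\ge g.\tag{4}$$
*For a closed-loop task there is therefore a constant $C$ such that, under every evaluation distribution,*
$$\mathbb E\,\|\hat b(M)-b(h)\|^2\le C\bar\delta.\tag{5}$$
*Along the agent's own play, its update also tracks Bayes' rule:*
$$\mathbb E\,\big\|\hat b(M_{t+1})-F_{a_t,y_t}(\hat b(M_t))\big\|_1\le C\big(\sqrt{\delta_t}+\sqrt{\delta_{t+1}}\big).\tag{6}$$

The success probability of any predictive test is linear in the belief, with coefficients in $[0,1]$. Hence (5) recovers every predictive-state coordinate, although no test is ever posed to the agent.

The decoder sees $m$ only through the returns $\alpha(m)$. The belief is thus expressed in what the agent does. An unused record of past observations would not satisfy (5).

**Remark 2 (Role of the hypotheses).** Some such conditions are needed.

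- With a finite sensor, (3) can fail. In a mixing two-state chain with a nearly perfect binary sensor, the best guess of the state is the last reading.
- A direction annihilated by every $T_a$ and every $r_a$ need not be remembered. Invertibility excludes this.
- An independent, unrewarded factor with its own sensor need not be tracked. Scores then add across factors, which violates (R2).

An agent that digitizes its readings is covered by Theorem 2, with the loss from digitizing counted in its regret.

## 5 World model necessity and recovery

The decoder $\hat b$ uses the true environment. We next ask whether the agent could act optimally while relying on a wrong model.

**Model-based setup.** Let $E'$ be a regular environment with $n'$ hidden states and the same action and reading spaces. An agent is *$E'$-based* if its action distribution is a measurable function of the time and of the belief $b'_t$ computed in $E'$. This function is otherwise arbitrary, so it is free to compensate for errors in the model. Call an action *lasting* if it is played with positive probability at some time $t>L$.

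**Theorem 3 (World model necessity).** *Suppose an $E'$-based agent has $\delta_0=0$ on a closed-loop task in $E$. Then $n'=n$. After relabeling the states,*
$$z'_x(y)=c_x\,\rho(y)\,z_x(y),\qquad T'_a=\Lambda_aT_a\tilde\Lambda_a\quad\text{for every lasting action }a,$$
*with $c_x,\rho(y)>0$ and $\Lambda_a,\tilde\Lambda_a$ positive diagonal matrices. If the model has the correct sensor, $z'=z$, then*
$$T'_a=T_a\quad\text{for every lasting action }a.$$

The restriction on actions is natural, since an agent's model of an action it never takes cannot affect its performance.

Theorem 3 also lets us read the dynamics from a near-optimal agent of *any* architecture, without knowing its reward. Call an environment together with a task a *problem*.

**Corollary 1 (Recovery from one policy).** *Let $\mathcal C$ be a compact set of regular closed-loop problems with a common sensor, in which transitions, priors, rewards and discounts may vary. Let $P\in\mathcal C$ have an almost surely unique optimal action along optimal play. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If a policy has regret at most $\delta$ in both $P$ and $P'\in\mathcal C$, then $\|T'_a-T_a\|\le\varepsilon$ for every lasting action of the optimal policy of $P$.*

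Thus selecting the member of $\mathcal C$ in which the policy has least regret recovers these transition matrices as the regret vanishes.

## 6 Consequences: representational match and memory size

The decoded variable in Theorem 2 does not depend on the reward. This gives convergence across tasks.

**Corollary 2 (Representational convergence across tasks).** *Let two agents have possibly different closed-loop tasks in $E$. For any joint law of $(h,M^1,M^2)$, with average regrets $\bar\delta^1,\bar\delta^2$,*
$$\mathbb E\,\|\hat b^1(M^1)-\hat b^2(M^2)\|^2\le C(\bar\delta^1+\bar\delta^2).$$
*If both regrets vanish and each memory is a function of the belief, then $M^1$ and $M^2$ are almost surely recodings of each other.*

Corollary 5 of Nayebi (2026) assumes a shared test family, complete witnesses, minimality and vanishing regret. The inequality above needs none of these.

**Corollary 3 (Memory law and optimality of the rate).** *For every closed-loop task in $E$, the least regret $\delta_0$ of an agent with $N$ memory states is*
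$$\Theta\big(N^{-2/(n-1)}\big).$$
*Moreover, there are agents with $\delta_L\to0$ for which every decoder of $b_L$ has mean squared error $\Omega(\delta_L)$. Hence (5) is optimal up to its constant.*

The exponent is set by the number of hidden states. It does not depend on the number of actions, the dimension of the sensor, or how few states the reward distinguishes.

## 7 Discussion

In a regular environment, the belief is necessary as well as sufficient for every closed-loop task. The reward sets the price of each belief error, but it cannot make any direction free. This offers one explanation for belief-like representations in agents trained on a single reward. It also gives a setting in which the convergence proposed by Huh et al. (2024) holds, up to nonlinear decoding, without task diversity.

The results have limits. The constant $c$ comes from compactness and may be very small, so an agent with moderate regret can still neglect weakly relevant directions. We do not show that the decoder is linear in a network's activations. Corollary 1 has no rate. Finally, for factored or lumpable environments outside Definition 1, it remains open to characterize the part of the belief that a task forces.

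---

# Supplementary Material

We use two standard facts. First, a nonzero analytic function on a connected open set vanishes only on a null set. Second, by Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. Its Hessian there is the density of the absolutely continuous part of its distributional Hessian, which is a positive semidefinite matrix-valued measure (Evans and Gariepy, 1992, §§6.3–6.4).

## A Proof of Lemma 1

By Alexandrov's theorem, for almost every $p$ we have $W''(p;u)=u^\top H(p)u$ with $H(p)$ positive semidefinite. If $H(p)\ne0$, this is positive for almost every $u$. It therefore suffices to show that near each $p_0>0$ with $J(p_0)>0$, the distribution $\operatorname{tr}\nabla^2W$ is bounded below by a positive constant.

**1. Smoothing.** Choose $\eta>0$ and a ball $\Omega\ni p_0$, with closure in the open orthant, on which $J\ge3\eta$. For $0<\varepsilon<1$, let $\zeta$ have a smooth density supported in $[1-\varepsilon,1+\varepsilon]^n$, and put
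$$V^\varepsilon(v):=\mathbb E\,V(\operatorname{diag}(\zeta)v).$$
This function is convex and homogeneous of degree one. It is smooth on the open orthant, being a convolution in logarithmic coordinates. Its gradient has entries in $[0,2/(1-\gamma)]$, and $|V^\varepsilon-V|\le\varepsilon V$.

Define $W^\varepsilon$ from $V^\varepsilon$ as in (1). Then $W^\varepsilon\to W$ uniformly on $\Omega$, and $W^\varepsilon-V^\varepsilon\ge2\eta$ there for small $\varepsilon$.

**2. The gradient varies with the reading.** Fix $p\in\Omega$ and write $\beta(y):=\nabla V^\varepsilon(D_yp)$. By convexity and homogeneity, $\beta(y)$ is a linear minorant of $V^\varepsilon$ that is exact at $D_yp$.

Let $\mathcal Y_0$ be a bounded open convex set with closure in $\mathcal Y$, and let $\bar\beta$ be the average of $\beta$ over it. Then $\bar\beta p\le V^\varepsilon(p)$. Since $\int D_y\,dy=I$,
$$2\eta\le W^\varepsilon(p)-V^\varepsilon(p)\le\int_{\mathcal Y}(\beta(y)-\bar\beta)D_yp\,dy.$$
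The gradient bound lets us choose $\mathcal Y_0$, independently of $p$ and $\varepsilon$, so that its complement contributes at most $\eta$. The $L^1$ Poincaré inequality on $\mathcal Y_0$ gives
$$\eta\le C_1\int_{\mathcal Y_0}\|\beta-\bar\beta\|\,dy\le C_2\int_{\mathcal Y_0}\|\partial_y\beta\|\,dy\le C_3\int_{\mathcal Y_0}\operatorname{tr}\nabla^2V^\varepsilon(D_yp)\,dy.$$
The last step uses the chain rule and bounds the norm of a positive semidefinite matrix by its trace. The constants do not depend on $p$ or $\varepsilon$.

**3. Conclusion.** The Laplacian of $p\mapsto\int_{\mathcal Y_0}V^\varepsilon(D_yp)\,dy$ is
$$\int_{\mathcal Y_0}\sum_xz_x(y)^2\,(\partial_x^2V^\varepsilon)(D_yp)\,dy\ \ge\ \frac{\eta}{C_3}\inf_{x,\ y\in\mathcal Y_0}z_x(y)^2>0.$$
The rest of $W^\varepsilon$ is convex, so the same bound holds for $\operatorname{tr}\nabla^2W^\varepsilon$ as a distribution on $\Omega$. Letting $\varepsilon\to0$ gives it for $W$. ∎

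## B Proof of Lemma 2

We begin with an algebraic fact, which is used again for Theorem 3.

**Lemma 3.** *Let $S,\tilde S$ be diagonal matrices whose diagonals have distinct differences, and let $T$ satisfy (R1). Then $I$, $S$ and $T^{-1}\tilde ST$ generate the Lie algebra of all real $n\times n$ matrices.*

*Proof.* After conjugating by $T$, the generators are $I$, $R:=TST^{-1}$ and $\tilde S$. The operator $[\tilde S,\cdot]$ kills diagonal matrices. It acts on the matrix units $E_{ij}$, $i\ne j$, with distinct nonzero eigenvalues. Applying polynomials in this operator to $R$ shows that the algebra contains each such $E_{ij}$ with $R_{ij}\ne0$.

The graph with an edge $j\to i$ whenever $R_{ij}\ne0$ is strongly connected. Otherwise $R$ would preserve the coordinate subspace of a nonempty proper set $U$. Since $R$ has distinct eigenvalues, that subspace would be spanned by $|U|$ of its eigenvectors, which are columns of $T$. These $|U|$ columns would be supported in $U$, contradicting (R1).

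Brackets along simple paths now give every $E_{ij}$ with $i\ne j$. Their brackets give the traceless diagonal matrices, and $I$ gives the rest. ∎

**1. Rank grows until it is full.** Fix $b\in\Delta$ and a unit vector $u$ with coordinate sum zero. They are linearly independent. For the given actions, consider the analytic map
$$\Psi_t:\mathbb R\times\mathcal Y^t\to\mathbb R^{n\times2},\qquad\Psi_t(s,y_0,\dots,y_{t-1}):=\exp(s)\,B_h\,[\,b\ \ u\,].$$
Let $d_t$ be the maximal rank of its differential. By analyticity this rank is attained almost everywhere. We have $d_0=1$, and $d_{t+1}\ge d_t$ because each $B_{a,y}$ is invertible. We claim that $d_{t+2}=d_t$ forces $d_t=2n$.

Near a point of maximal rank, the image of $\Psi_t$ is a manifold $\mathcal M$ of dimension $d_t$. Fix the next two readings at the point $y$ given by (R2). Put $S:=\operatorname{diag}(s_x(y))$, so that $\partial_eD_y=SD_y$. Write $B_1:=D_yT_{a_t}$ and $B_2:=D_yT_{a_{t+1}}$.

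Let $Q\in B_1\mathcal M$, and let $\mathcal T_Q$ be the tangent space of $B_1\mathcal M$ there. At the corresponding point, the image of $d\Psi_{t+2}$ contains
$$B_2\mathcal T_Q,\qquad B_2SQ,\qquad SB_2Q.$$
If $d_{t+2}=d_t$, the last two lie in the first. Hence $SQ$ and $T_{a_{t+1}}^{-1}ST_{a_{t+1}}Q$ belong to $\mathcal T_Q$. So does $Q$, by varying $s$.

These are three linear vector fields tangent to $B_1\mathcal M$, so their iterated brackets are tangent too. By Lemma 3, $RQ\in\mathcal T_Q$ for every matrix $R$. Since $Q$ has rank two, $\mathcal T_Q=\mathbb R^{n\times2}$, proving the claim.

It follows that $d_t=2n$ for $t\ge4n-2$. Taking the first column of $\Psi_t$ and normalizing proves (a).

**2. Uniformity.** Let $\nu$ be the finite measure on $[0,1]\times\mathcal Y^t$ with density $\|B_h\mathbf 1\|_1$. This dominates the density of the readings from every initial belief. By scale invariance, the probability in (b) is at most $\nu(\Psi_t^{-1}\mathcal N_\varepsilon)$.

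Fix $\eta>0$ and a pair $(b,u)$. Choose a compact set $K$ of submersion points of $\Psi_t$ whose complement has $\nu$-measure below $\eta$. Cover $K$ by finitely many charts from the implicit function theorem, with $(b,u)$ as parameters. For all pairs in a neighborhood of $(b,u)$, the image of $\nu|_K$ then has a uniformly bounded density and lies in a fixed compact set.

The Lebesgue measure of $\mathcal N_\varepsilon$ within that compact set tends to zero. So for small $\varepsilon$ the probability is at most $2\eta$ throughout the neighborhood. Finitely many such neighborhoods cover all pairs, which proves (b). ∎

## C Proof of Theorem 1

Fix a measurable maximizer $a(b)$ in (1), and follow this optimal policy from an interior belief $b$ with $\Gamma(b)\ge g$. There are finitely many action sequences of each length. Summing over them, the absolute continuity and the uniform limit in Lemma 2 also hold under this policy.

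**1. Some late reading is useful.** The function $V$ is differentiable outside a null cone. By Lemma 2(a), $\alpha_t:=\nabla V(b_t)$ exists almost surely for all $t\ge L$. It is the only linear minorant of $V$ that is exact at $b_t$.

Suppose $J(p)=0$ for $p:=T_{a_t}b_t$. Let $\beta$ be a linear minorant of $V$ that is exact at $p$. Then
$$0=J(p)=\int\big(V(D_yp)-\beta D_yp\big)\,dy.$$
The integrand is continuous and nonnegative, so it vanishes. Thus $\beta$ is exact at every posterior, and $\alpha_{t+1}=\beta$.

Also, $r_{a_t}+\gamma\beta T_{a_t}$ is a minorant of $V$, by (1) and $W\ge V$. It is exact at $b_t$, because $a_t$ is optimal and $W(p)=\beta p$. Therefore
$$J(T_{a_t}b_t)=0\quad\Longrightarrow\quad\alpha_t=r_{a_t}+\gamma\,\alpha_{t+1}T_{a_t}.\tag{7}$$

Suppose the premise of (7) holds for all $L\le t<L+\ell$. Iterating gives
$$V(b_L)=\sum_{j=0}^{\ell-1}\gamma^jr_{a_{L+j}}T_{a_{L+j-1}}\cdots T_{a_L}b_L+\gamma^\ell\alpha_{L+\ell}T_{a_{L+\ell-1}}\cdots T_{a_L}b_L.$$
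The sum is the $\ell$-step return of the realized actions used as an open-loop plan. Hence $V(b_L)\le V^{\rm ol}(b_L)+\gamma^\ell/(1-\gamma)$ on this event. In all cases the gap is at most $1/(1-\gamma)$.

One may play optimally for $L$ steps and then go open-loop, so $\Gamma(b)\le\mathbb E[V(b_L)-V^{\rm ol}(b_L)]$. We obtain
$$(1-\gamma)g\le\gamma^\ell+\sum_{t=L}^{L+\ell-1}\Pr\big(J(T_{a_t}b_t)>0\big).$$
Choose $\ell$ with $\gamma^\ell\le(1-\gamma)g/2$, and put $\eta:=(1-\gamma)g/(2\ell)$. Then some $t\in[L,L+\ell)$ satisfies
$$\Pr\big(J(T_{a_t}b_t)>0\big)\ge\eta.\tag{8}$$
Neither $\ell$ nor $\eta$ depends on $b$.

**2. Future curvature bounds present curvature.** Let $a$ be optimal at an interior point $v$. The function $w\mapsto r_aw+\gamma W(T_aw)$ lies below $V$ and equals it at $v$. Comparing second differences, and then applying Fatou's lemma,
$$V''(v;u)\ge\gamma W''(T_av;T_au)\ge\gamma\int V''(B_{a,y}v;B_{a,y}u)\,dy.$$
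Each $B_{a,y}$ preserves the open orthant, so we can iterate:
$$V''(b;u)\ge\gamma^{t+1}\int_{\mathcal Y^t}W''(T_{a_t}B_hb;\,T_{a_t}B_hu)\,dy_0\cdots dy_{t-1}.\tag{9}$$
Here the actions are those chosen by the optimal policy from $b$.

**3. Curvature is positive in every direction.** Define
$$\mathcal N_\varepsilon:=\bigcup_a\big\{(v,u):v>0,\ J(T_av)>0,\ W''(T_av;T_au)<\varepsilon\|v\|_1\big\}.$$
These Borel sets are scale invariant, since $W''(sp;su)=sW''(p;u)$. By Lemma 1 and invertibility of $T_a$, they decrease to a null set.

By Lemma 2(b), there is $\varepsilon>0$ such that $\Pr((B_hb,B_hu)\in\mathcal N_\varepsilon)\le\eta/2$ for all $b$, all unit $u$ with coordinate sum zero, and all $t\in[L,L+\ell)$.

Take $t$ from (8). On an event of probability at least $\eta/2$, the integrand in (9) is at least $\varepsilon\|B_hb\|_1$, which is $\varepsilon$ times the density of the readings. Hence, for all $u$ with coordinate sum zero,
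$$V''(b;u)\ge c_0(g)\|u\|^2,\qquad c_0(g):=\gamma^{L+\ell}\varepsilon\eta/2.\tag{10}$$

**4. From curvature to pairs of beliefs.** Let $b,b'$ be interior, with $\Gamma(b)\ge g/2$. Since $\Gamma$ is Lipschitz, there is $s_0\in(0,\frac12]$, independent of the pair, such that $\Gamma(b+s(b'-b))\ge g/4$ for $0\le s\le s_0$.

Put $f(s):=V(b+s(b'-b))$. Its distributional second derivative is a nonnegative measure. By (10), its absolutely continuous part has density at least $c_0(g/4)\|b-b'\|^2$ on $(0,s_0)$. Thus
$$f(0)+f(1)-2f(\tfrac12)=\int_0^1\min(s,1-s)\,df'(s)\ge\tfrac12s_0^2\,c_0(g/4)\,\|b-b'\|^2.$$
Continuity extends this to all $b,b'\in\Delta$ with $\Gamma(b)\ge g$, proving (3).

For a closed-loop task, take $g=\min_\Delta\Gamma>0$. Then (3) holds for all pairs, which for a continuous function is strong convexity. ∎

## D Proof of Theorem 2

Write $\hat b=\hat b(m)$. By its definition and the inequality $\alpha(m)v\le V(v)$,
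$$2\delta(m,b)\ge\delta(m,b)+\delta(m,\hat b)\ge V(b)+V(\hat b)-2V\Big(\frac{b+\hat b}2\Big).$$
Theorem 1 gives (4), and averaging gives (5).

For (6), note that any two beliefs satisfy
$$\|B_{a,y}b\|_1\,\|F_{a,y}(b)-F_{a,y}(b')\|_1\le2\|B_{a,y}(b-b')\|_1.$$
The right side integrates over $y$ to at most $2\|b-b'\|_1$. Given the history, memory and action, $y_t$ has density $\|B_{a_t,y}b_t\|_1$. So the left side of (6) is at most
$$\mathbb E\|\hat b(M_{t+1})-b_{t+1}\|_1+2\,\mathbb E\|\hat b(M_t)-b_t\|_1.$$
Apply (5) and the Cauchy–Schwarz inequality. ∎

## E Proof of Theorem 3 and Corollary 1

### E.1 Proof of Theorem 3

Take the agent's memory to be $(t,b'_t)$. By (2) and Theorem 2, $b_t$ is almost surely a function of $b'_t$, for each $t$.

Fix an infinite action sequence all of whose prefixes have positive probability. Any lasting action occurs in such a sequence at some time $t>L$. Along the sequence, $b_t$ and $b'_t$ are analytic functions on $\mathcal Y^t$, and the first is a function of the second on a set of positive measure.

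**1. The decoder is locally smooth.** Let $t\ge L':=4\max(n,n')$. By Lemma 2(a), both maps are submersions almost everywhere. Near a submersion point of $b'_t$, use coordinates $(b'_t,w)$ on $\mathcal Y^t$.

The derivative of a smooth map vanishes almost everywhere on each of its level sets. By Fubini's theorem, in some such chart $\partial_wb_t=0$ on a set of positive measure. The joint map $(b'_t,b_t)$ has rank at most $n'-1$ there. Its minors are analytic, so this rank bound holds everywhere. Consequently, near every submersion point of $b'_t$, we have $b_t=\varphi_t(b'_t)$ for a smooth map $\varphi_t$.

By analyticity, one direction $e$ gives distinct score differences for both sensors at almost every reading. Write $S(y),S'(y)$ for the diagonal score matrices. Choose readings $y_0^*,y_1^*,\dots$ with this property at which both belief maps are submersions for all $t\ge L'$. This excludes only countably many null sets.

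We obtain local submersions $\varphi_t$, defined near interior beliefs, such that
$$\varphi_{t+1}\circ F'_{a_t,y}=F_{a_t,y}\circ\varphi_t\qquad\text{for $y$ near }y_t^*.\tag{11}$$

**2. The decoder is projective.** For a matrix $R$, define the vector field $X_R(b):=Rb-(\mathbf 1^\top Rb)b$. It vanishes on an open set only if $R$ is scalar. Brackets of these fields correspond, up to sign, to matrix commutators. The projective map induced by an invertible $B$ carries $X_R$ to $X_{BRB^{-1}}$.

Call $(R',R)$ *related at time $t$* if $d\varphi_t\,X_{R'}=X_R\circ\varphi_t$ locally. Related pairs form a Lie algebra.

Differentiating (11) in direction $e$ shows that $(S'(y),S(y))$ is related at time $t+1$, for $y$ near $y_t^*$. Pulling this back through (11) shows that
$$\big(T_{a_t}'^{-1}S'(y)T'_{a_t},\ \ T_{a_t}^{-1}S(y)T_{a_t}\big)$$
is related at time $t$. For $t>L'$ both kinds of pairs are available. By Lemma 3, the related pairs, modulo scalars, project onto both $\mathfrak{sl}_{n'}(\mathbb R)$ and $\mathfrak{sl}_n(\mathbb R)$.

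Since $\varphi_t$ is an open map, $X_{R'}=0$ forces $X_R=0$. The related pairs therefore form the graph of a surjective homomorphism $\theta:\mathfrak{sl}_{n'}(\mathbb R)\to\mathfrak{sl}_n(\mathbb R)$. The domain is simple, so $\theta$ is an isomorphism. Hence $n'=n$, $L'=L$, and $\varphi_t$ is a local diffeomorphism.

Every automorphism of $\mathfrak{sl}_n(\mathbb R)$ has the form $R\mapsto GRG^{-1}$ or $R\mapsto-GR^\top G^{-1}$ with $G$ invertible. For $n=2$ the first form suffices. Now $X_R(b)=0$ exactly when $R$ preserves the line through $b$. So $\theta$ carries the stabilizer of the line through $b'$ onto that of the line through $\varphi_t(b')$.

For $n\ge3$, the second form carries line stabilizers to hyperplane stabilizers, which preserve no line. Thus $\theta$ is conjugation by some $G_t$. A line stabilizer preserves only its own line, so $\varphi_t(b')\propto G_tb'$.

**3. Identifying the parameters.** For $y$ near $y^*_{t-1}$, the matrices $G_tS'(y)G_t^{-1}$ and $S(y)$ differ by a scalar matrix. Both score matrices are diagonal with distinct entries, so $G_t$ is a permutation matrix times a diagonal matrix.

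The permutation matches the score differences of the two sensors on an open set, hence on all of $\mathcal Y$. At any fixed reading with distinct scores, it must be the order-preserving matching. So it does not depend on $t$, and it is the identity if $z'=z$.

Relabel the states so that every $G_t$ is diagonal. We may take $G_t$ positive, since $\varphi_t$ maps interior beliefs to interior beliefs. Equation (11) becomes
$$G_{t+1}D'_yT'_{a_t}\ \propto\ D_yT_{a_t}G_t\qquad(t>L,\ y\text{ near }y_t^*).\tag{12}$$
This gives the stated form of $T'_{a_t}$. It also shows that $D_y^{-1}D'_y$ is proportional to a fixed diagonal matrix near $y_t^*$, hence everywhere by analyticity. This gives the stated form of $z'$.

**4. A correct sensor removes the scaling.** Suppose $z'=z$. Then (12) reads $G_{t+1}T'_{a_t}\propto T_{a_t}G_t$. Put $g_t:=\mathbf 1^\top G_t$. Taking column sums gives $g_t\propto g_{t+1}T'_{a_t}$, and so
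$$g_t\propto g_{t+j}\,T'_{a_{t+j-1}}\cdots T'_{a_t}\qquad\text{for all }j.$$
By (R1), every product of $n-1$ transition matrices has all entries at least some $\kappa>0$. Longer products obey the same bound, and their columns approach one another as $j\to\infty$.

Normalize $g_{t+j}$ to have largest entry one. The entries on the right are then at least $\kappa$, and their differences tend to zero. Thus $g_t$ is constant and $G_t$ is scalar for every $t>L$. So $T'_{a_t}\propto T_{a_t}$, and the two are equal because both are stochastic. ∎

### E.2 Proof of Corollary 1

Suppose the claim fails. Then there are a lasting action $a$, problems $P_i\to P'\in\mathcal C$ with $\|T'_a-T_a\|\ge\varepsilon$, and policies $\pi_i$ whose regrets in $P$ and in $P_i$ tend to zero. By coupling the hidden chains, returns are continuous in the problem parameters, uniformly over policies. Hence the regret of $\pi_i$ in $P'$ also tends to zero.

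Let $\pi^*$ be a belief-based optimal policy for $P$. For a history $h$ of length $t$ generated by $\pi^*$, let $f_i(h)\in[0,1]$ be the probability that $\pi_i$ first departs from $\pi^*$ at time $t$ along $h$. Let $d(h)$ be the smallest loss in (1) from such a departure, which is almost surely positive. The regret of $\pi_i$ in $P$ is at least $\gamma^t\,\mathbb E_{\pi^*}[f_id]$. So $f_i\to0$ in probability.

Under $\pi^*$, the readings have positive densities in both $P$ and $P'$. The convergence therefore also holds in $P'$, for each $t$. It follows that the returns of $\pi_i$ in $P'$ converge to that of $\pi^*$, so $\pi^*$ is optimal in $P'$.

But $\pi^*$ is based on the model of $P$. Theorem 3, with $P'$ as the true problem, gives $T'_a=T_a$, a contradiction. ∎

## F Proof of Corollaries 2 and 3

### F.1 Proof of Corollary 2

Apply (5) to each agent and use the triangle inequality through $b(h)$. If both regrets vanish and $M^j=f_j(b(h))$, then $M^1=f_1(\hat b^2(M^2))$ and $M^2=f_2(\hat b^1(M^1))$ almost surely. ∎

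### F.2 Proof of Corollary 3

**1. Lower bound.** Under any agent, the law of $b_L$ is dominated by the sum of its laws under the finitely many fixed action sequences. By Lemma 2(a), this sum is a fixed, finite, absolutely continuous measure. So for small enough $c_1>0$, any $N$ balls of radius $c_1N^{-1/(n-1)}$ have total probability at most $\frac12$.

Every decoder of an $N$-state memory therefore has mean squared error at least $\frac12c_1^2N^{-2/(n-1)}$ at time $L$. By (5) and (2), $\delta_0\ge\gamma^L\delta_L=\Omega(N^{-2/(n-1)})$.

**2. A partition of the beliefs.** Let $\alpha^*(b)$ be the return vector of the stationary optimal policy $a(\cdot)$ initialized at $b$. Then
$$\alpha^*(b)=r_{a(b)}+\gamma\int\alpha^*(F_{a(b),y}(b))\,B_{a(b),y}\,dy.\tag{13}$$
Optimality at $b$ and at $b'$ gives
$$0\le(\alpha^*(b)-\alpha^*(b'))\,b\le(\alpha^*(b)-\alpha^*(b'))(b-b').\tag{14}$$
Let $\alpha^\circ(b)$ be the orthogonal projection of $\alpha^*(b)^\top$ onto the vectors with coordinate sum zero, and put $\chi(b):=b+\alpha^\circ(b)$. By (14),
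$$\|\chi(b)-\chi(b')\|^2\ge\|b-b'\|^2+\|\alpha^\circ(b)-\alpha^\circ(b')\|^2.$$

The range of $\chi$ is a bounded subset of an $(n-1)$-dimensional affine space. Divide it into at most $N$ measurable cells of diameter at most $\tau=O(N^{-1/(n-1)})$, and pull them back to $\Delta$. Choose a representative $b^j$ of each nonempty cell, with $\mu_0$ among them.

For $b$ in cell $j$, the last two displays give
$$\|b-b^j\|\le\tau,\qquad0\le(\alpha^*(b)-\alpha^*(b^j))\,b\le\tau^2,\qquad\|\alpha^*(b)-\alpha^*(b^j)\|_\infty=O(\tau).\tag{15}$$
For the third bound, the component with coordinate sum zero has norm at most $\tau$, and the second bound then controls the constant component.

**3. The agent.** Start in the cell of $\mu_0$. In memory state $j$, play $a=a(b^j)$. After reading $y$, move to the cell $j(y)$ containing $b^+(y):=F_{a,y}(b^j)$.

Let $\xi_j:=\alpha^*(b^j)-\alpha(j)$, where $\alpha(j)$ is this agent's return vector. Subtracting its recursion from (13),
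$$\xi_j=\gamma\int\big[\alpha^*(b^+(y))-\alpha^*(b^{j(y)})+\xi_{j(y)}\big]B_{a,y}\,dy.$$
Taking sup norms and using (15) gives $\max_j\|\xi_j\|_\infty=O(\tau)$.

Now multiply the recursion by $b^j$. By (15), the first difference contributes at most $\tau^2$, and $\xi_{j(y)}b^+(y)\le\xi_{j(y)}b^{j(y)}+O(\tau^2)$. Hence
$$\max_j\xi_jb^j\le\gamma\max_j\xi_jb^j+O(\tau^2).$$
Therefore $\delta_0=O(\tau^2)=O(N^{-2/(n-1)})$.

By (2), these agents also have $\delta_L=O(N^{-2/(n-1)})$. Step 1 then shows that every decoder for them has mean squared error $\Omega(\delta_L)$. ∎
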